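# Alignment Before Generalization in Linear-Width Two-Layer Networks: Many vs. Two Steps of Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two gradient steps on a reused batch can give a linear-width two-layer network a weight outlier aligned with a target whose information exponent $\tau$ exceeds one (Moniri and Hassani, 2026). We determine how far this result can be improved by taking more steps, changing the batches, or making better use of the trained weights. We allow polynomially many steps of total size $N^\alpha$, where $N$ is the width and $\alpha<1/2$. This includes full-batch descent and multi-pass SGD. Let $m$ be the first power of the label that correlates with the target direction. For $\alpha<\frac12-\frac1{2m}$, no estimator can recover that direction from the trained network. For $\alpha<\frac12-\frac1{2m\tau}$, no second layer, even one chosen by an oracle, improves on the zero predictor. Two full-batch steps attain both thresholds. Between them, the weights reveal the target and the features are useless for predicting it. For the cubic Hermite target, this window is $1/3<\alpha<4/9$. For multi-index targets, we identify a weighted degree that decides which nonlinear components the features can reach.

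## 1 Introduction

A common sign of feature learning is an outlying singular value of the weight matrix whose singular vector correlates with the target. The cleanest theory of this phenomenon concerns the two-layer network
$$f_{\rm NN}(x)=a^\top\sigma(Wx),\qquad W\in\mathbb R^{N\times d},$$
in the *linear-width* limit, where the width $N$, dimension $d$ and sample size $n$ grow proportionally.

In this limit, one gradient step creates an outlier aligned with the linear part of the target [BES+22]. With step-size $N^\alpha$, the features acquire a degree-$\ell$ polynomial of this direction once $\alpha>\frac12-\frac1{2\ell}$ [MLHD24]. Moniri and Hassani [MH26] found that a second step creates further outliers. When the batch is reused, these can align with targets that have no linear part. Their main example is the Hermite polynomial $H_3$.

Their analysis leaves room for three improvements. A longer schedule might succeed with smaller steps. A statistic other than the leading singular vectors might find the target before an outlier does. Finally, alignment might be converted into a test error guarantee, as it is after one step. We therefore ask:

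> *What is the smallest total step-size at which any schedule leaves a recoverable trace of the target in the weights? What is the smallest at which any second layer can profit from it? Are the two the same?*

### 1.1 Contributions

- We prove an information-theoretic lower bound on recovering a target direction from the trained network (Theorem 2). It applies to all estimators and all batch orders. Batch reuse enters through one explicit quantity.
- We prove a test error lower bound for every second layer (Theorem 3). A nonlinear Hermite component is out of reach if its *weighted degree* exceeds $1/(1-2\alpha)$.
- We show that two full-batch steps attain both thresholds for generic activations of large enough degree (Theorem 4). Further steps cannot lower either exponent.
- We conclude that, for information exponent above one, alignment appears at a polynomially smaller step-size than any gain in test error (Corollary 5).

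## 2 Prior Work

**Linear-Width Networks.** The closest works are [MH26], whose model we use, and [MLHD24]. Our weighted degree gives the thresholds of [MLHD24] when the target has a linear part. The one-step feature expansion was refined and extended to structured inputs in [YMS26]. The test error lower bounds of [DKL+24] concern directions that the first layer has not learned. Ours also applies to directions that it has learned.

**Batch Reuse in Narrow Networks.** Reusing samples implicitly transforms the labels [DTA+24, LOSW24, ADK+24]. The expansion of two steps in powers of the label, the exponent $m$, and the coefficient $\kappa_m$ of Section 5 appear in [LOSW24]. They are used in [TME25] to derive learning-rate transitions in sample complexity. Multi-pass SGD and full-batch descent are described by dynamical mean-field theory in [FW26, MW26]. These works follow individual neurons. In our regime every neuron has vanishing overlap with the target, and the question is what $N$ neurons reveal together.

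**Lower Bounds for Gradient Descent.** Limits on the alignment of SGD iterates are proved in [BS26]. Comparing training with a run on uninformative data goes back at least to [AS18], where noise is injected into the updates. Our updates are noiseless, and the initialization alone hides the signal.

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2(\mathsf N(0,I_d))$ norm of a function. We write $\odot$ for entrywise products, $H_k$ for the probabilist's Hermite polynomials, and $Z$ for a standard Gaussian.

We write $A\lesssim B$ if $|A|\le(\log N)^CB$ for some constant $C$ and all large $N$. We write $A=\tilde O_{\mathbb P}(B)$ if this holds with probability $1-o(1)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. Our bounds are uniform in neurons, samples and times, so we take union bounds over these without comment.

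## 3 Problem Setting

We observe $n$ independent samples
$$x_j\sim\mathsf N(0,I_d),\qquad y_j=f_\star(x_j)+\xi_j,\qquad f_\star(x)=\sum_{p=1}^Mg_p(\beta_p^\top x).$$
The vectors $\beta_p$ are orthonormal, and $\xi_j$ is independent centered Gaussian noise of fixed, possibly zero, variance. The matrix $X$ has rows $x_j^\top$.

The rows of $W_0$ are independent vectors $w_{i,0}\sim\mathsf N(0,I_d/d)$. The second layer is frozen at $a_i=\bar a_i/\sqrt N$, with independent standard Gaussian $\bar a_i$. A *schedule* is a deterministic sequence of batches $B_t\subset[n]$ and step-sizes $\eta_t\in\mathbb R$, for $t\in[T]$. Gradient descent on the correlation loss reads
$$w_{i,t}=w_{i,t-1}+\frac{\eta_ta_i}{|B_t|}\sum_{j\in B_t}y_j\,\sigma'(x_j^\top w_{i,t-1})\,x_j. \tag{1}$$
Random batches drawn independently of the data and initialization are covered by conditioning. The loss in [MH26] contains an absolute value, which multiplies each step by a sign. For bounded $T$, a union bound over the signs transfers our lower bounds to that loss.

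After training, the second layer may be replaced by any $b\in\mathbb R^N$. Let $f_b(x)=b^\top\sigma(W_Tx)$, and let $\Pi$ be the orthogonal projection in $L^2$ onto $\{f_b:b\in\mathbb R^N\}$. The best achievable excess test error is
$$\mathcal R=\min_b\|f_\star-f_b\|^2=\|f_\star-\Pi f_\star\|^2 .$$

### 3.1 Conditions

**Condition 1.** We have $n\asymp d\asymp N\to\infty$, and $M$ is fixed.

**Condition 2.** The functions $\sigma=\sum_{k=1}^Lc_kH_k$, with $c_L\ne0$, and $g_p=\sum_{k\ge1}c_{p,k}H_k$ are fixed polynomials.

Define the weight of sample $j$ in step $t$, and its accumulated weight, by
$$\lambda_{tj}=\frac{n\,\eta_t}{\sqrt N\,|B_t|}\mathbf 1\{j\in B_t\},\qquad \mu_{tj}=\sum_{s\le t}|\lambda_{sj}|.$$

**Condition 3.** For constants $\alpha\in[0,1/2)$ and $C_0\ge1$,
$$T\le N^{C_0},\qquad \max_j\mu_{Tj}\le\epsilon:=C_0N^{\alpha-1/2}.$$

We then say that the schedule has *exponent* $\alpha$. The bound on $\mu_{Tj}$ follows from $\sum_t|\eta_t|=O(N^\alpha)$ whenever the batches have size $\Theta(n)$. It also follows for SGD with any fixed batch size, run in complete epochs with a step-size that is constant within each epoch.

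The information exponent $\tau_p$ is the least $k$ with $c_{p,k}\ne0$. The *label exponent* is
$$m_p=\min\{m\ge1:\ \mathsf E[Z\,g_p(Z)^m]\neq0\}\in\mathbb N\cup\{\infty\}.$$
Thus $m_p=1$ exactly when $\tau_p=1$, and $m_p=\infty$ for even $g_p$.

## 4 Lower Bounds for Arbitrary Schedules

We measure reuse by
$$\Gamma_m=\frac1n\sum_{t,j}|\lambda_{tj}|\,\mu_{t-1,j}^{\,m-1}\le\epsilon^m,$$
with $0^0=1$ and $\Gamma_\infty=0$. For $m\ge2$, this quantity vanishes if no sample is used twice.

Both lower bounds come from comparing (1) with a *null run*. Fix $p$, let $z=X\beta_p$, draw an independent $z'\sim\mathsf N(0,I_n)$, and set
$$\tilde X=X-(z-z')\beta_p^\top.$$
The null run $\tilde w_{i,t}$ uses the data $(\tilde X,y)$, with the same initialization and schedule. The law of these data does not depend on $\beta_p$.

**Proposition 1.** *Under Conditions 1–3, w.o.p., for all $i$ and $t$,*
$$\|w_{i,t}-\tilde w_{i,t}\|\lesssim\rho:=\frac{\epsilon}{\sqrt N}+\Gamma_{m_p},\qquad |\beta_p^\top w_{i,t}|\lesssim\frac1{\sqrt N}+\Gamma_{m_p}.$$

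Small overlaps do not by themselves prevent recovery, because an estimator can combine all neurons nonlinearly. The next theorem accounts for this by comparing the laws of the two weight matrices.

**Theorem 2.** *Assume Conditions 1–3, and let $(\beta_1,\dots,\beta_M)$ be a uniformly random orthonormal frame. Every unit vector $\hat\beta$ that is a measurable function of $W_T$, $a$ and $(\beta_q)_{q\ne p}$ satisfies*
$$|\hat\beta^\top\beta_p|=\tilde O_{\mathbb P}\big(\epsilon+\sqrt N\,\Gamma_{m_p}\big).$$
*In particular, $\hat\beta^\top\beta_p\to_{\mathbb P}0$ if $\alpha<\frac12-\frac1{2m_p}$.*

The estimator has unlimited computing power and knows the links and the schedule. It sees the trained network, but not $W_0$ or the training set.

For two full-batch steps with $\eta_t\asymp N^{\alpha_t}$ and $m_p\ge2$, the theorem rules out recovery when
$$\alpha_2<(m_p-1)(1/2-\alpha_1). \tag{2}$$
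For every $\alpha<1/2$, it rules out recovery of even links, and of all links with $\tau_p\ge2$ under one-pass training. The last statement extends the fresh-batch conclusion of [MH26] from two steps to many, and from outliers to all estimators.

We now turn to prediction. For $\mathbf k\in\mathbb N_0^M$, define
$$H_{\mathbf k}(x)=\prod_pH_{k_p}(\beta_p^\top x),\qquad |\mathbf k|=\sum_pk_p,\qquad \deg(\mathbf k)=\sum_{p:\,k_p>0}k_pm_p.$$
We call $\deg(\mathbf k)$ the *weighted degree*.

**Theorem 3.** *Under Conditions 1–3, for every fixed $\mathbf k$ with $|\mathbf k|\ge2$,*
$$\|\Pi H_{\mathbf k}\|=\tilde O_{\mathbb P}\Big(\sqrt N\prod_p\big(N^{-1/2}+\Gamma_{m_p}\big)^{k_p}\Big).$$
*This tends to zero if $\deg(\mathbf k)>1/(1-2\alpha)$. Consequently,*
$$\mathcal R\ \ge\ \sum_{p=1}^M\ \sum_{\substack{k\ge2\\ km_p>1/(1-2\alpha)}}k!\,c_{p,k}^2-o_{\mathbb P}(1).$$

There is no constraint on the norm of $b$. The bound therefore covers ridge regression with any penalty and any amount of additional data.

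## 5 Two Steps Attain the Bounds

Let $\kappa_m=\mathsf E[\sigma^{(m)}(Z)\,\sigma'(Z)^{m-1}]$. Products of Hermite polynomials have nonnegative expectation, so $\kappa_m>0$ whenever $L\ge m$ and $c_1,\dots,c_L>0$. Since $\kappa_m$ is a polynomial in the coefficients, it is nonzero for generic activations of degree at least $m$.

**Theorem 4.** *Assume Conditions 1 and 2. Take two full-batch steps with $\eta_t\asymp N^{\alpha_t}$ and $\alpha_t\in[0,1/2)$. Each statement below holds with probability $1-o(1)$, for some constant $c>0$.*

*(a) Suppose $2\le m_p<\infty$, $\kappa_{m_p}\ne0$ and $\alpha_2>(m_p-1)(1/2-\alpha_1)$. Let $P$ project onto those of the top $m_p$ right singular vectors of $W_2$ whose singular values exceed $\log N$. Then $\|P\beta_p\|\ge c$.*

*(b) Suppose $\alpha_1=\alpha_2=\alpha$, $|\mathbf k|\ge2$ and $\deg(\mathbf k)<1/(1-2\alpha)$. Suppose also that $c_{|\mathbf k|}\ne0$, and that $\kappa_{m_p}\ne0$ whenever $k_p>0$. Then $\|\Pi H_{\mathbf k}\|\ge c$.*

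*(c) If $M=1$ and the hypotheses of (b) hold for $\mathbf k=(\tau_1)$, then $\mathcal R\le\|f_\star\|^2-c$.*

Part (a) and (2) show that the line on which the aligned outlier appears is an information-theoretic boundary. The second layer in (b) and (c) is explicit: $b_i\propto H_{\deg(\mathbf k)}(\bar a_i)$. Combining the three theorems gives the following.

**Corollary 5.** *Let $M=1$, with information exponent $\tau\ge2$, label exponent $m<\infty$, and $c_\tau\kappa_m\ne0$.*

- *If $\alpha<\frac12-\frac1{2m}$, no schedule of exponent $\alpha$ produces a network from which $\beta_1$ can be weakly recovered.*
- *If $\frac12-\frac1{2m}<\alpha<\frac12-\frac1{2m\tau}$, two steps produce a diverging outlier aligned with $\beta_1$. Nevertheless, every schedule of exponent $\alpha$ has $\mathcal R\to_{\mathbb P}\|f_\star\|^2$.*
- *If $\frac12-\frac1{2m\tau}<\alpha<\frac12$, two steps reduce $\mathcal R$ below $\|f_\star\|^2$ by a constant.*

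The gap has a simple source. Each neuron gains overlap of order $\epsilon^m$ with the target direction, so its activation has correlation of order $\epsilon^{m\tau}$ with the target function. Pooling $N$ neurons amplifies either signal by $\sqrt N$.

**Example 6.** For odd $\tau\ge3$, parity gives $\mathsf E[ZH_\tau^2]=0$, while $\mathsf E[ZH_\tau^3]=3\tau\,\mathsf E[H_\tau^2H_{\tau-1}]>0$. For $g=H_\tau+H_{\tau+1}$, we have $\mathsf E[Zg^2]=2(\tau+1)!$. This gives the following thresholds.

| Link | $m$ | Alignment | Test error |
|---|---|---|---|
| $H_3$ | 3 | $1/3$ | $4/9$ |
| $H_\tau$, odd $\tau\ge3$ | 3 | $1/3$ | $\frac12-\frac1{6\tau}$ |
| $H_\tau+H_{\tau+1}$, $\tau\ge2$ | 2 | $1/4$ | $\frac12-\frac1{4\tau}$ |

The middle phase can thus fill almost all of $(1/4,1/2)$.

Every finite $m\ge2$ occurs. Let $g_\theta(z)=H_2(z)+\sum_{r\le m}\theta_rz^{2r-1}$. The map $\theta\mapsto(\mathsf E[Zg_\theta^k])_{k\le m}$ vanishes at zero, with Jacobian entries $k\,\mathsf E[Z^{2r}(Z^2-1)^{k-1}]$. This matrix pairs two bases of the polynomials of degree below $m$ in $Z^2$, under the inner product with weight $Z^2$. It is therefore invertible. By the inverse function theorem, the map attains $(0,\dots,0,u)$ for small $u\ne0$.

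**Remark.** We prove Theorem 4 directly, because the coefficients in [MH26, Theorem 4] need a correction under batch reuse. The remainder of the first step is small in operator norm, but it is correlated with the batch. Dropping it replaces $\kappa_m$ by $\mathsf E[\sigma^{(m)}]\,\mathsf E[\sigma']^{m-1}$. For $\sigma=g=H_2+H_3$, that expansion predicts $W_2=W_0+o_{\mathbb P}(1)$. However, $m=2$ and $\kappa_2=12$, so part (a) gives an outlier once $\alpha_1+\alpha_2>1/2$. The proof of part (a) holds for either sign of each step.

## 6 Conclusion

Below total step-size $\sqrt N$, two full-batch steps are optimal at the level of exponents, both for recovering a direction and for correlating with a nonlinear component of the target. These two tasks have different thresholds, so an aligned outlier need not improve test error. Our results concern polynomial activations and the correlation loss. We have not treated equality in the thresholds or computed the limiting error above the second threshold.

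## A Useful Lemmas

Fix $p$ and write $\beta=\beta_p$. Neurons do not interact in (1), so we drop the index $i$:
$$w_t=w_0+\frac{\bar a}n\sum_{s\le t}\sum_j\lambda_{sj}\,y_j\,\sigma'(h_{sj})\,x_j,\qquad h_{sj}=x_j^\top w_{s-1}.$$

Let $\Omega$ be the event that $\|X\|,\|\tilde X\|\le C_1\sqrt N$ and that all of $|\beta_q^\top x_j|$, $|z_j'|$, $|\xi_j|$ and $|\bar a_i|$ are at most $\log N$. It holds w.o.p. for a large constant $C_1$, and it implies $\|y\|_\infty\lesssim1$.

Lemmas 7, 8 and 10 are deterministic. They use only the bounds on the norm of the design, the labels and $\bar a$. All four lemmas also apply with $\tilde X$ in place of $X$. We repeatedly use that $\epsilon(\log N)^C\to0$ for every $C$.

For a complex array $u=(u_{tj})$, put
$$\|u\|_\lambda^2=\frac1n\sum_{t,j}|\lambda_{tj}||u_{tj}|^2,\qquad S_t(u)=\frac1n\sum_{s\le t}\sum_j\lambda_{sj}\,x_j\,u_{sj}.$$

**Lemma 7.** *On $\Omega$, for every vector $v$ and array $u$,*
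$$\|(x_j^\top v)_{t,j}\|_\lambda\lesssim\sqrt\epsilon\,\|v\|,\qquad \|S_t(u)\|\lesssim\sqrt\epsilon\,\|u\|_\lambda,\qquad \|(x_j^\top S_{t-1}(u))_{t,j}\|_\lambda\lesssim\epsilon\,\|u\|_\lambda.$$

*Proof.* The square of the first quantity is at most $\epsilon\|Xv\|^2/n$. The second bound follows by duality.

For the third, we use the Rademacher–Menshov decomposition. Pad $T$ to a power of two. For each pair $s<t$, exactly one dyadic interval $I$ has $s$ in its left half and $t$ in its right half. By the first two bounds, the pairs assigned to $I$ contribute an array supported on $I$ of norm $\lesssim\epsilon\|u\mathbf 1_I\|_\lambda$. Intervals of equal length are disjoint, so each length contributes $\lesssim\epsilon\|u\|_\lambda$. There are $O(\log N)$ lengths. ∎

Set $R=3\log N+1$. For a given $j$, let $w_s(\zeta)$ be the trajectory obtained by replacing $y_j$ with $\zeta\in\mathbb C$. It is a polynomial in $\zeta$.

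**Lemma 8.** *There is a deterministic $K\lesssim1$ with the following property on $\Omega$. If $|h_{sl}|\le R$ for all $s\le t$ and all $l$, and $K(1+|\zeta|)\mu_{tj}\le1$, then*
$$\|w_s(\zeta)-w_s\|\le\frac1{C_1\sqrt N}\qquad\text{for all }s\le t.$$

*Proof.* The claim is trivial at time zero. Suppose it holds before time $t'\le t$. Then $|h_{sl}(\zeta)|\le R+1$ for $s\le t'$. On that complex disc, $|\sigma'|$ and $|\sigma''|$ are $\lesssim1$.

Put $u_{sl}=\bar ay_l[\sigma'(h_{sl}(\zeta))-\sigma'(h_{sl})]$ for $s\le t'$ and $l\ne j$, and set the other entries to zero. For $s\le t'$,
$$w_s(\zeta)-w_s=S_s(u)+\vartheta_s\frac{x_j}n,\qquad |\vartheta_s|\lesssim\vartheta:=(1+|\zeta|)\mu_{tj}.$$
Lemma 7 gives $\|u\|_\lambda\lesssim\epsilon\|u\|_\lambda+\vartheta\sqrt{\epsilon/N}$. Absorbing the first term and applying Lemma 7 again gives $\|w_{t'}(\zeta)-w_{t'}\|\lesssim\vartheta/\sqrt N$. The implied factor does not depend on $K$ or $t'$, so a large enough $K$ closes the induction. ∎

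**Lemma 9.** *W.o.p., $|h_{tj}|\le R$ and $\|w_t-w_0\|\lesssim\epsilon$ for all $t\le T$ and all $j$.*

*Proof.* Let $w_t^{(j)}$ be the trajectory with $y_j$ replaced by zero. It is independent of $x_j$. Thus, w.o.p., $\Omega$ holds, $\|w_0\|\le2$, and $|x_j^\top w_t^{(j)}|\le\|w_t^{(j)}\|\log N$ for all $t,j$.

On this event, suppose $|h_{sl}|\le R$ for all $s\le t$ and all $l$. This is vacuous for $t=0$. Lemma 7 gives $\|w_t-w_0\|\lesssim\epsilon$. Lemma 8 with $\zeta=0$ then gives $\|w_t^{(j)}\|\le3$ and $|h_{t+1,j}|\le3\log N+1$. The result follows by induction. ∎

Choose a smooth function $\psi$ that equals $\sigma'$ on $[-R,R]$ and satisfies $\sup(|\psi|+|\psi'|+|\psi''|)\lesssim1$. A *truncated run* uses $\psi$ in place of $\sigma'$. By Lemma 9, w.o.p. truncation changes neither the true run nor the null run.

**Lemma 10.** *On $\Omega$, consider truncated runs with design, labels and initial point $(X,y,w_0)$ and $(X-\delta\beta^\top,y',w_0')$, where $\|y'\|_\infty\lesssim1$. Define*
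$$\theta_t=\frac{\bar a}n\sum_{s\le t}\sum_j\lambda_{sj}\,y_j'\,\psi(h_{sj}')\,\delta_j,$$
$$\mathcal E=\|w_0-w_0'\|+\frac{\|y-y'\|}{\sqrt n}+\max_t|\theta_t|+\frac{\|\delta\|}{\sqrt n}\max_t|\beta^\top w_t'|.$$
*Then*
$$\|h-h'\|_\lambda\lesssim\sqrt\epsilon\,\mathcal E,\qquad \|(w_t-w_0)-(w_t'-w_0')-\theta_t\beta\|\lesssim\epsilon\,\mathcal E.$$

*Proof.* Let $u_{tj}=\bar a[y_j\psi(h_{tj})-y_j'\psi(h_{tj}')]$. The vector in the second claim is exactly $S_t(u)$. Therefore
$$h_{tj}-h_{tj}'=x_j^\top(w_0-w_0')+(x_j^\top\beta)\theta_{t-1}+\delta_j\beta^\top w_{t-1}'+x_j^\top S_{t-1}(u).$$
Lemma 7 gives $\|h-h'\|_\lambda\lesssim\sqrt\epsilon\,\mathcal E+\epsilon\|u\|_\lambda$. The bounds on $\psi$ give $\|u\|_\lambda\lesssim\|h-h'\|_\lambda+\sqrt\epsilon\,\mathcal E$. Hence both norms are $\lesssim\sqrt\epsilon\,\mathcal E$, and $\|S_t(u)\|\lesssim\epsilon\,\mathcal E$. ∎

## B Proof of Proposition 1

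Let $m=m_p$ if this is finite. Otherwise take a fixed $m$ so large that $\epsilon^m\le1/N$. Note that $1/N\le\epsilon/\sqrt N$. We work with truncated runs.

The law of $(\tilde X,y,w_0)$ is invariant under simultaneous rotations of the $\tilde x_j$ and $w_0$ that fix every $\beta_q$ with $q\ne p$. The null run is equivariant under these rotations. Together with Lemma 9, this gives, w.o.p.,
$$|\beta^\top\tilde w_t|\lesssim N^{-1/2},\qquad |\beta^\top(\tilde w_t-w_0)|\lesssim\epsilon N^{-1/2}. \tag{3}$$
Apply Lemma 10 to the true and null runs, with $\delta=z-z'$. Then
$$\theta_t=F_t-\beta^\top(\tilde w_t-w_0),\qquad F_t:=\frac{\bar a}n\sum_{s\le t}\sum_j\lambda_{sj}\,z_jy_j\,\psi(\tilde h_{sj}).$$

Let $\mathcal G$ be generated by $(\tilde X,\xi,w_0,a)$. Given $\mathcal G$, the vector $z$ is standard Gaussian, and $y_j=g_p(z_j)+r_j$ with $r_j$ fixed. The null run depends on $z$ only through $y$.

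**Fluctuations of $F_t$.** Assume the bounds in $\Omega$ that are $\mathcal G$-measurable. On the cube $\|z\|_\infty\le\log N$, the map $z\mapsto y$ has Lipschitz constant $\lesssim1$. Lemma 10 with design $\tilde X$ and $\delta=0$ shows that a change $\Delta z$ inside the cube gives $\|\Delta\tilde h\|_\lambda\lesssim\sqrt{\epsilon/n}\,\|\Delta z\|$. By Cauchy–Schwarz,
$$|\Delta F_t|\le|\bar a|\sqrt\epsilon\,\big\|\Delta\big(z_jy_j\psi(\tilde h_{sj})\big)\big\|_\lambda\lesssim\frac{\epsilon}{\sqrt N}\|\Delta z\|.$$
Composing $F_t$ with the projection onto the cube makes it globally Lipschitz. Since $\psi$ is bounded, this changes its conditional mean by $O(N^{-D})$ for every $D$. Gaussian concentration gives $|F_t-\mathsf E[F_t\mid\mathcal G]|\lesssim\epsilon/\sqrt N$ w.o.p.

**Mean of $F_t$.** If $m=1$, then $|F_t|\lesssim\Gamma_1$ on $\Omega$, which suffices. Let $m\ge2$. Using the untruncated null run with $j$-th label $\zeta$, define the polynomial
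$$\varphi_{sj}(\zeta)=\sigma'\big(\tilde x_j^\top\tilde w_{s-1}(\zeta)\big).$$
Its coefficients do not depend on $z_j$. By Lemmas 8 and 9, w.o.p. $\varphi_{sj}(y_j)=\psi(\tilde h_{sj})$ and
$$|\varphi_{sj}(\zeta)|\lesssim1\qquad\text{for }|\zeta|\le\frac1{2K\mu_{s-1,j}}.$$
If $\mu_{s-1,j}=0$, the polynomial is constant. In all cases the radius exceeds $2\max(1,|y_j|)$ on $\Omega$.

Let $Q_{sj}$ be the Taylor polynomial of $\varphi_{sj}$ at zero of degree $m-2$. By Cauchy's estimates, w.o.p. its coefficients are bounded by a deterministic $K'\lesssim1$, and
$$|\psi(\tilde h_{sj})-Q_{sj}(y_j)|\lesssim\mu_{s-1,j}^{\,m-1}. \tag{4}$$
Clip the coefficients of $Q_{sj}$ to $[-K',K']$. They still do not depend on $z_j$, and (4) still holds w.o.p.

Let $F_t^\circ$ be $F_t$ with $Q_{sj}(y_j)$ in place of $\psi(\tilde h_{sj})$. The product $y_jQ_{sj}(y_j)$ is a polynomial of degree at most $m-1$ in $g_p(z_j)$. Integrating over $z_j$ and using the definition of $m_p$ gives $\mathsf E[F_t^\circ\mid\mathcal G]=0$.

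By (4), $|F_t-F_t^\circ|\lesssim\Gamma_m$ w.o.p. Both variables have second moment $\lesssim1$. Cauchy–Schwarz on the exceptional event and Markov's inequality therefore give $|\mathsf E[F_t\mid\mathcal G]|\lesssim\Gamma_m+1/N$ w.o.p.

**Putting Everything Together.** We have $\max_t|\theta_t|\lesssim\rho$, and so $\mathcal E\lesssim\rho+N^{-1/2}$. Lemma 10 gives, w.o.p.,
$$\|w_t-\tilde w_t\|\lesssim\rho,\qquad \|h-\tilde h\|_\lambda\lesssim\sqrt\epsilon\,(\rho+N^{-1/2}). \tag{5}$$
The bound on $\beta^\top w_t$ follows from (3). ∎

## C Proof of Theorem 2

Condition on $\mathcal H=((\beta_q)_q,X,\tilde X,y,a)$ and assume $\Omega$. For one neuron, let $\Phi(w)$ and $\tilde\Phi(w)$ be the endpoints of the truncated true and null runs started at $w$. Let $\nu=\mathsf N(0,I_d/d)$.

**Change of Variables.** The maps $\Phi-\mathrm{id}$ and $\tilde\Phi-\mathrm{id}$ are smooth. By Lemmas 7 and 10, their sup norms and Lipschitz constants are $\lesssim\epsilon$. Hence $\Phi$ and $\tilde\Phi$ are diffeomorphisms. Write $\Psi=\tilde\Phi^{-1}\circ\Phi=\mathrm{id}+v$. Then $\|v\|\le1$, $\|\nabla v\|\le1/2$, and
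$$\|v(w)\|\le2\|\Phi(w)-\tilde\Phi(w)\|,\qquad \|\nabla v(w)\|_{\rm Fr}\le2\|\nabla\Phi(w)-\nabla\tilde\Phi(\Psi(w))\|_{\rm Fr}. \tag{6}$$
We use the classical change-of-variables formula for Gaussian measures, followed by integration by parts:
$$\begin{aligned}
\mathrm{KL}(\Phi_\#\nu\,\|\,\tilde\Phi_\#\nu)&=\mathrm{KL}(\Psi_\#\nu\,\|\,\nu)\\
&=\mathsf E_\nu\Big[\tfrac d2\|v\|^2+d\,w^\top v-\log\det(I+\nabla v)\Big]\\
&=\mathsf E_\nu\Big[\tfrac d2\|v\|^2+\operatorname{Tr}\nabla v-\log\det(I+\nabla v)\Big]\\
&\le\mathsf E_\nu\Big[\tfrac d2\|v\|^2+\|\nabla v\|_{\rm Fr}^2\Big].
\end{aligned}\tag{7}$$
The last line follows from the series for $\log\det$ and the bound $|\operatorname{Tr}A^k|\le\|A\|_{\rm Fr}^2\|A\|^{k-2}$ for $k\ge2$.

**The Jacobians.** Let $J_t$ and $h$ be the Jacobian and preactivations of the true run started at $w$. Let $\hat J_t$ and $\hat h$ be those of the null run started at $\Psi(w)$. Lemma 10 gives $\|\hat J_t\|\le2$. Put $e_{tj}=\bar ay_j\psi'(h_{tj})$ and $\hat e_{tj}=\bar ay_j\psi'(\hat h_{tj})$, and define the row vectors
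$$U_{tj}=e_{tj}\,x_j^\top J_{t-1},\qquad \hat U_{tj}=\hat e_{tj}\,\tilde x_j^\top\hat J_{t-1},\qquad \Theta_t=\frac1n\sum_{s\le t}\sum_j\lambda_{sj}\delta_j\hat U_{sj},$$
where $\delta=z-z'$. By summing over coordinates, Lemma 7 extends to arrays of row vectors, with the Frobenius norm on $S_t$. Differentiating the two recursions gives
$$J_t-\hat J_t=S_t(U-\hat U)+\beta\Theta_t.$$

Differentiating the first bound of Lemma 10 in the initial point shows that $\|\hat Uu\|_\lambda\lesssim\sqrt\epsilon$ for every unit vector $u$. Cauchy–Schwarz then gives $\|\Theta_t\|\lesssim\epsilon$. Next,
$$U_{tj}-\hat U_{tj}=(e_{tj}-\hat e_{tj})\,\tilde x_j^\top\hat J_{t-1}+e_{tj}\Big[\delta_j\beta^\top\hat J_{t-1}+z_j\Theta_{t-1}+x_j^\top S_{t-1}(U-\hat U)\Big].$$
Since $\|\tilde x_j\|\lesssim\sqrt N$, Lemma 7 yields
$$\|U-\hat U\|_\lambda\lesssim\sqrt N\,\|h-\hat h\|_\lambda+\sqrt\epsilon+\epsilon\|U-\hat U\|_\lambda.$$
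Absorbing the last term, we obtain
$$\|J_T-\hat J_T\|_{\rm Fr}\lesssim\sqrt{\epsilon N}\,\|h-\hat h\|_\lambda+\epsilon.$$

By (5) and (6), $\|v\|\lesssim\rho$ w.o.p. over $(\mathcal H,w)$. Lemma 10 gives $\|\tilde h-\hat h\|_\lambda\lesssim\sqrt\epsilon\,\|v\|$. Using (5) again and $\epsilon\le\sqrt N\rho$, we get $\|\nabla v\|_{\rm Fr}\lesssim\sqrt N\rho$ w.o.p.

On $\Omega$, the last integrand in (7) is always at most $d$, so the exceptional event is negligible. Thus
$$\mathsf E\big[\mathbf 1_\Omega\,\mathrm{KL}(\Phi_\#\nu\,\|\,\tilde\Phi_\#\nu)\big]\lesssim N\rho^2.$$

**Putting Everything Together.** Let $\mathbb Q$ be the law of $(\mathcal H,W)$ when $W$ is the output of the truncated null run. Let $\mathbb P'$ be its law when $W$ is instead the truncated true output on $\Omega$, and the truncated null output off $\Omega$. The rows of $W$ are independent given $\mathcal H$. Hence, for some $C$,
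$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le\mathcal K:=(\log N)^CN^2\rho^2,\qquad \mathcal K\ge1.$$

Under $\mathbb Q$, the matrix $W$ is a function of $(\tilde X,y,W_0,a)$. Given these variables and $(\beta_q)_{q\ne p}$, the vector $\beta_p$ is uniform on the unit sphere of a space of dimension $d-M+1$. The event $A=\{|\hat\beta^\top\beta_p|\ge r\}$ therefore satisfies $\mathbb Q(A)\le2e^{-(d-M+1)r^2/2}$.

Take $r^2=\mathcal K\log N/N$. The data processing inequality gives
$$\mathbb P'(A)\le\frac{\mathcal K+\log2}{\log(1/\mathbb Q(A))}=O\Big(\frac1{\log N}\Big).$$
By Lemma 9, $\mathbb P'$ is within $o(1)$ in total variation of the law of $(\mathcal H,W_T)$. Finally, $r\lesssim\sqrt N\rho=\epsilon+\sqrt N\,\Gamma_{m_p}$. ∎

## D Proof of Theorem 3

**Correlation with the Target.** Gaussian integration by parts gives
$$\mathsf E_x[\sigma(w^\top x)H_{\mathbf k}(x)]=\chi(w)\prod_p(\beta_p^\top w)^{k_p},\qquad \chi(w):=\mathsf E\big[\sigma^{(|\mathbf k|)}(\|w\|Z)\big]. \tag{8}$$
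If $L=1$ this vanishes and $\Pi H_{\mathbf k}=0$, so assume $L\ge2$. By Proposition 1 and Lemma 9, w.o.p., for all $b$,
$$|\langle f_b,H_{\mathbf k}\rangle|\lesssim\|b\|\sqrt N\prod_p(N^{-1/2}+\Gamma_{m_p})^{k_p}. \tag{9}$$

**The Norm of a Predictor.** Let $G_0=(W_0W_0^\top)^{\odot L}$ and $G=(W_TW_0^\top)^{\odot L}$. Applied to the kernel $u\mapsto u^L$, [EK10, Theorem 2.1] states that
$$\big\|G_0-I-\mathbf 1\{L=2\}\,\mathbf 1\mathbf 1^\top/d\big\|\to_{\mathbb P}0.$$
Hence $G_0\succeq I/2$ with probability $1-o(1)$.

For $i\ne i'$, the vector $w_{i',0}$ is independent of the trajectory of neuron $i$. Thus, w.o.p.,
$$|w_{i,0}^\top w_{i',0}|\lesssim N^{-1/2},\qquad |(w_{i,T}-w_{i,0})^\top w_{i',0}|\lesssim\epsilon N^{-1/2}.$$
The entries of $G-G_0$ are then $\lesssim\epsilon N^{-L/2}$ off the diagonal, and they are $\lesssim\epsilon$ on it. Since $L\ge2$, we get $\|G-G_0\|\lesssim\epsilon$.

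Put $A_t=\sum_ib_iw_{i,t}^{\otimes L}$. With probability $1-o(1)$, for all $b$,
$$\langle A_T,A_0\rangle=b^\top Gb\ge\tfrac12\,b^\top G_0b=\tfrac12\|A_0\|_{\rm Fr}^2.$$
Hence $\|A_T\|_{\rm Fr}\ge\|A_0\|_{\rm Fr}/2\ge\|b\|/3$. The degree-$L$ Hermite component of $f_b$ has squared norm $L!\,c_L^2\|A_T\|_{\rm Fr}^2$. It follows that $\|f_b\|\ge|c_L|\|b\|/3$.

**Putting Everything Together.** Dividing (9) by $\|f_b\|$ and maximizing over $b$ proves the first claim. Since $|\mathbf k|\ge2$, $N^{-1/2}\le\epsilon$ and $\Gamma_m\le\epsilon^m$, expanding the product bounds it by $\tilde O_{\mathbb P}(\epsilon+\sqrt N\epsilon^{\deg(\mathbf k)})$. This tends to zero when $(1-2\alpha)\deg(\mathbf k)>1$.

Let $u$ be the sum of the terms $c_{p,k}H_k(\beta_p^\top x)$ with $k\ge2$ and $km_p>1/(1-2\alpha)$. Then $\|\Pi u\|=o_{\mathbb P}(1)$, so
$$\sqrt{\mathcal R}\,\|u\|\ge\langle f_\star-\Pi f_\star,u\rangle=\|u\|^2-\langle f_\star,\Pi u\rangle=\|u\|^2-o_{\mathbb P}(1).$$
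This is the last claim. ∎

## E Proof of Theorem 4

Put $\epsilon_t=\eta_t/\sqrt N$, $\gamma_1=\epsilon_1+\epsilon_2$, and $\gamma_r=\epsilon_2\epsilon_1^{r-1}$ for $r\ge2$. For a neuron started at $w$, Taylor expansion of the polynomial $\sigma'$ gives the exact identity
$$w_2=w+\sum_{r=1}^L\gamma_r\bar a^{\,r}V_r(w), \tag{10}$$
where $V_1(w)=\frac1n\sum_jy_j\sigma'(x_j^\top w)x_j$ and
$$V_r(w)=\frac1{(r-1)!\,n}\sum_jy_j\,\sigma^{(r)}(x_j^\top w)\,\big(x_j^\top V_1(w)\big)^{r-1}x_j.$$
These are polynomials of fixed degree in Gaussian variables, with polynomially bounded moments. The w.o.p. bounds below therefore also hold in every $L^q$.

**Lemma 11.** *Let $w\sim\mathsf N(0,I_d/d)$ and $r\le L$. W.o.p., $\|V_r\|\le C$ and $\|\nabla_wV_r\|\lesssim1$. If $r\le m=m_p<\infty$, then w.o.p.*
$$\big|\beta_p^\top V_r-\omega_p\mathbf 1\{r=m\}\big|\lesssim N^{-1/2},\qquad \omega_p:=\frac{(d/n)^{m-1}}{(m-1)!}\,\kappa_m\,\mathsf E[Zg_p(Z)^m].$$

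*Proof.* Let $V_1^{(j)}$ be $V_1$ without its $j$-th summand. Then
$$x_j^\top V_1=\frac{\|x_j\|^2}n\,y_j\sigma'(x_j^\top w)+x_j^\top V_1^{(j)}. \tag{11}$$
The vector $V_1^{(j)}$ is independent of sample $j$, and its norm is at most $\|X\|\,\|y\odot\sigma'(Xw)\|/n$. Hence every moment of $x_j^\top V_1$ is $O(1)$, and so is every moment of $\|V_r\|$. Also, w.o.p., all entries of $y$, $Xw$ and $XV_1$ are $\lesssim1$.

Differentiate in any unit direction in the standard Gaussian variables underlying $(X,\xi,w)$. W.o.p., uniformly in the direction, the derivatives of $y$ and $Xw$ have norm $\lesssim1$. The chain rule then bounds, in order, the derivative of $V_1$ by $\lesssim N^{-1/2}$, that of $XV_1$ by $\lesssim1$, and that of $V_r$ by $\lesssim N^{-1/2}$. Since $\sqrt d\,w$ is standard Gaussian, this gives $\|\nabla_wV_r\|\lesssim1$. By the Gaussian Poincaré inequality and hypercontractivity, $\|V_r\|^2$ and $\beta_p^\top V_r$ are w.o.p. within $\lesssim N^{-1/2}$ of their means.

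It remains to compute
$$\mathsf E[\beta_p^\top V_r]=\frac1{(r-1)!}\,\mathsf E\big[z_1y_1\,\sigma^{(r)}(x_1^\top w)(x_1^\top V_1)^{r-1}\big].$$
Insert (11) and make the following replacements, each at a cost $\lesssim N^{-1/2}$.

- Replace $\|x_1\|^2/n$ by $d/n$.
- In $x_1^\top w$, replace $w$ by its normalized projection orthogonal to all the $\beta_q$.
- If $r\ge2$, project $V_1^{(1)}$ orthogonally to $\beta_p$. Here $m\ge2$, so the case $r=1$ gives $|\beta_p^\top V_1^{(1)}|\lesssim N^{-1/2}$.

Now $z_1$ enters only through the explicit factor $z_1$ and through $y_1$. Terms of degree below $m$ in $y_1$ vanish on integrating over $z_1$. A term of degree $m$ occurs only when $r=m$, and it contributes $\omega_p$. ∎

**Part (a).** Write $m=m_p$. Since $\kappa_m\ne0$, we have $m\le L$. The hypothesis on the step-sizes gives $\sqrt N|\gamma_m|\ge N^{c'}$ for some $c'>0$.

Let $\bar V_r=\mathsf E_wV_r(w)$, with the data fixed. By Lemma 11, with probability $1-o(1)$, $\|\bar V_r\|\le C+1$ and $\beta_p^\top\bar V_m=\omega_p+o(1)$.

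Let $\Xi_r$ have rows $V_r(w_{i,0})-\bar V_r$. Given the data, these rows are i.i.d. and centered. Their covariance $\Sigma$ satisfies $\|\Sigma\|\le\mathsf E_w\|\nabla_wV_r\|^2/d$ by the Poincaré inequality. For such a matrix, [Ver10, Theorem 5.48] gives, conditionally on the data,
$$\mathsf E\|\Xi_r\|^2\le C\Big(N\|\Sigma\|+\log N\cdot\mathsf E\max_i\|(\Xi_r)_i\|^2\Big).$$
Hence $\|\Xi_r\|=\tilde O_{\mathbb P}(1)$. By (10), in operator norm,
$$W_2=W_0+\sum_{r=1}^L\gamma_r\,\bar a^{\odot r}\bar V_r^\top+o_{\mathbb P}(1).$$
The first $m$ terms of the sum have total rank at most $m$. The $(m+1)$-st singular value of $W_2$ therefore satisfies
$$s_{m+1}=O_{\mathbb P}\big(1+\sqrt N|\gamma_m\epsilon_1|\big)=o_{\mathbb P}\big(\sqrt N|\gamma_m|\big).$$

Let $u_i=H_m(\bar a_i)/N$, so that $\|u\|=O_{\mathbb P}(N^{-1/2})$. The inner product $u^\top\bar a^{\odot r}$ is $O_{\mathbb P}(N^{-1/2})$ for $r<m$, is $m!+o_{\mathbb P}(1)$ for $r=m$, and is $O_{\mathbb P}(1)$ for $r>m$. Thus
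$$W_2^\top u=m!\,\gamma_m\bar V_m+o_{\mathbb P}(|\gamma_m|).$$
On the other hand, $\|(I-P)W_2^\top u\|\le\max(s_{m+1},\log N)\,\|u\|=o_{\mathbb P}(|\gamma_m|)$. So $\|(I-P)\bar V_m\|=o_{\mathbb P}(1)$, and
$$\|P\beta_p\|\,\|\bar V_m\|\ge|\beta_p^\top P\bar V_m|=|\omega_p|-o_{\mathbb P}(1).$$
Since $|\omega_p|$ is bounded below, this proves (a).

**Part (b).** Let $\ell=\deg(\mathbf k)$. Now $\gamma_r\asymp\epsilon^r$, and $\sqrt N\epsilon^\ell\ge N^{c'}$ for some $c'>0$. Choose
$$b_i=\frac{H_\ell(\bar a_i)}{N\epsilon^\ell}.$$
Given the data, $f_b$ is an average of $N$ i.i.d. elements of $L^2$, with mean
$$\bar f(x)=\epsilon^{-\ell}\,\mathsf E_{\bar a,w}\big[H_\ell(\bar a)\,\sigma(w_2^\top x)\big].$$
All moments of $\|w_2\|$ are bounded, so $\mathsf E\|f_b-\bar f\|^2\le C/(N\epsilon^{2\ell})\to0$.

By (10), we can write $\sigma(w_2^\top x)=\sum_{r\le L^2}(\epsilon\bar a)^r\pi_r(x)$. Here $\pi_r$ does not depend on $\bar a$, and $\|\pi_r\|\le C(1+\|w\|+\sum_s\|V_s\|)^L$. The factor $H_\ell(\bar a)$ annihilates all terms with $r<\ell$. By Lemma 11, $\|\bar f\|\le C'$ with probability $1-o(1)$.

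By (8),
$$\langle\bar f,H_{\mathbf k}\rangle=\mathsf E_{\bar a,w}\Big[H_\ell(\bar a)\,\chi(w_2)\prod_{p:\,k_p>0}\big(\epsilon^{-m_p}\beta_p^\top w_2\big)^{k_p}\Big].$$
If $k_p>0$ then $m_p\le\ell$, so $N^{-1/2}$ is polynomially smaller than $\epsilon^{m_p}$. Lemma 11 and (10) give, in every $L^q$,
$$\epsilon^{-m_p}\beta_p^\top w_2=\epsilon^{-m_p}\gamma_{m_p}\omega_p\,\bar a^{\,m_p}+o(1),\qquad \chi(w_2)=|\mathbf k|!\,c_{|\mathbf k|}+o(1).$$
Since $\mathsf E[H_\ell(\bar a)\bar a^{\ell}]=\ell!$,
$$\langle\bar f,H_{\mathbf k}\rangle=\ell!\,|\mathbf k|!\,c_{|\mathbf k|}\prod_{p:\,k_p>0}\big(\epsilon^{-m_p}\gamma_{m_p}\omega_p\big)^{k_p}+o_{\mathbb P}(1).$$
The leading term is bounded away from zero. Hence $\|\Pi H_{\mathbf k}\|\ge|\langle f_b,H_{\mathbf k}\rangle|/\|f_b\|\ge c$ with probability $1-o(1)$.

**Part (c).** Use the same $b$, with $\ell=m_1\tau_1$. For $k>\tau_1$, the same computation gives
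$$\langle\bar f,H_k(\beta_1^\top\cdot)\rangle=O_{\mathbb P}\big(\epsilon^{m_1(k-\tau_1)}\big)=o_{\mathbb P}(1).$$
Thus only the first nonzero Hermite term of $g_1$ contributes to $\langle f_b,f_\star\rangle$, which is bounded away from zero with probability $1-o(1)$. Optimizing over scalar multiples of $b$ gives
$$\mathcal R\le\|f_\star\|^2-\frac{\langle f_b,f_\star\rangle^2}{\|f_b\|^2}\le\|f_\star\|^2-c.$$
This completes the proof. ∎
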